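# Recursive divide-and-segment is a constant-factor approximation at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ points can be compressed into $k$ constant pieces by a simple recursion: cut it into equal parts, compress each part to $k$ pieces, and compress the concatenation to $k$ pieces again. This is the RDNS algorithm of Terzi and Tsaparas. The known bound on its approximation ratio is exponential in the depth of the recursion, and hence polynomial in $n$ for the version that runs in linear time. We prove that for the least-squares error the ratio is at most an absolute constant, independent of the depth, the fan-out, $n$, $k$ and the dimension. The algorithm is unchanged and keeps no extra segments. We also show that the theorem fails for unbalanced recursion trees, and that for the sum of absolute errors the known bound $2^{\ell+1}-1$ at depth $\ell$ is exactly tight.

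## 1 Introduction

Long sequences are often summarized in stages. Hourly summaries are combined into daily ones, daily ones into monthly ones, and the raw data are discarded along the way. Every stage approximates an approximation, so one expects the errors to compound.

Terzi and Tsaparas [12] studied this effect for piecewise-constant summaries with $k$ segments. Their divide-and-segment algorithm has one level of division and is a 3-approximation. For its recursive version RDNS with $\ell$ levels, they proved a ratio of $O(6^{\ell/2})$ for the Euclidean error $E_2$ and $2^{\ell+1}-1$ for the absolute error $E_1$. With constant fan-out, RDNS runs in linear time and logarithmic space, but these bounds then give no useful guarantee. Their experiments, in contrast, showed almost no loss from recursion. This leaves open whether the tradeoff between accuracy and efficiency belongs to the algorithm or to its analysis.

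We answer this question for both errors. For $E_2$, **RDNS is an $O(1)$-approximation on every recursion tree in which siblings have lengths within a factor 2 of each other** (Theorem 4.1). This covers all the variants in [12]. Thus a plain $k$-segmentation can be re-compressed through any number of levels with bounded total loss. The number of segments kept is the smallest possible, since a node that keeps fewer may destroy an exact fit with $k$ pieces. For $E_1$, the exponential growth is real (Theorem 5.1).

The proof charges the entire execution to the residual of one optimal solution, instead of proceeding level by level. The main obstacle is that the algorithm has no spare boundaries. Once it loses a boundary of the optimal solution, it needs *two* boundaries to fence off the damaged segment. Nodes that contain few optimal boundaries have room for this. The other nodes lie on at most three paths of the tree. Along each path we move the optimal boundaries, using knowledge of the whole execution, so that the fences never need more than $k-1$ boundaries.

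**1.1 Related Work.** Bellman's dynamic program [2] finds an optimal segmentation in time $O(n^2k)$. Guha, Koudas and Shim [6] gave $(1+\epsilon)$-approximations in time $O(n)+\mathrm{poly}(k,\log n,1/\epsilon)$, as well as streaming versions, and Tatti [11] made the offline scheme strongly polynomial. These schemes are more accurate than RDNS, but they consult prefix sums of the data or maintain tables of partial solutions. The merging algorithm of Acharya et al. [1] achieves a constant factor in linear time, using a constant multiple of $k$ segments and the error of each segment on the data. The coresets of Rosman et al. [9] can be composed along a tree, with a size that grows to offset the depth. In our setting a node passes on only its own $k$-segment answer. We know of no earlier improvement on the bounds of [12] in this setting.

The same recursion was analyzed for $k$-median by Guha et al. [7], with ratio $2^{O(\ell)}$. Costa and Farokhnejad [3] obtained a logarithmic ratio from a modified hierarchical algorithm.

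We use several known ingredients: Ward's merging cost [13], the decomposition of variance along a tree of intervals that underlies unbalanced Haar bases [4], and the boundary replacement move of Himberg et al. [8]. Our lower bound for $E_1$ extends to $k$ segments the familiar breakdown of iterated medians [10].

**1.2 Roadmap.** Section 2 gives the definitions and the algorithm. Section 3 develops the charging argument, and Section 4 proves the main theorem. Section 5 contains the lower bounds and Section 6 two applications. Section 7 concludes.

## 2 Preliminaries

Let $T=(T_1,\dots,T_n)$ with $T_i\in\mathbb R^d$. A *boundary* is an integer in $[0,n]$. The interval $(a,b]=\{a+1,\dots,b\}$ has *ends* $a$ and $b$. A boundary $x$ is *inside* it if $a<x<b$, and *touches* it if $a\le x\le b$. We identify a segmentation $\Pi$ with its set of boundaries, including $0$ and $n$. A *jump* of a sequence $g$ is a boundary $x$ with $g_x\ne g_{x+1}$. We write $K=k-1$, and $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

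Let $\bar g_A$ be the mean of $g$ on a set $A$, and put
$$c_g(A)=\sum_{i\in A}|g_i-\bar g_A|^2,\qquad h(p,q)=\frac{pq}{p+q}.$$
Note that $\frac12\min(p,q)\le h(p,q)\le\min(p,q)$. For disjoint sets $A,B$, the merging cost $W_g(A,B)=c_g(A\cup B)-c_g(A)-c_g(B)$ satisfies, for every $\alpha\in\mathbb R^d$,
$$0\le W_g(A,B)=h(|A|,|B|)\,|\bar g_A-\bar g_B|^2\le |A||\bar g_A-\alpha|^2+|B||\bar g_B-\alpha|^2. \tag{2.1}$$

Let $c_g(\Pi)$ be the sum of $c_g$ over the segments of $\Pi$, and let $g^\Pi$ be the sequence that replaces $g$ by its mean on each segment. For $\Pi'\subseteq\Pi$, orthogonality gives
$$c_g(\Pi')-c_g(\Pi)=\|g^\Pi-g^{\Pi'}\|^2. \tag{2.2}$$
Each of $c_g$, $W_g$ and (2.2) is the square of a seminorm of $g$. We use the resulting triangle inequalities freely.

**2.1 The segmentation problem.** The error $E_2$ of $\Pi$ is $\sqrt{c_T(\Pi)}$. The error $E_1$ is the sum of the distances from the points to the medians of their segments.

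PROBLEM 1. *Given $T$, $k$ and $p\in\{1,2\}$, find a segmentation into $k$ segments that minimizes $E_p$.*

We denote the optimal value by $\mathrm{OPT}_p$.

**2.2 The RDNS algorithm.** A *recursion tree* has intervals as nodes. Its root is $(0,n]$, its leaves are single points, and the children of a node partition it. A base case that is solved directly is a node whose children are leaves. The tree is *balanced* if the lengths of any two siblings differ by a factor of at most 2. Splitting nodes as evenly as possible, with any fan-outs $\chi$, gives a balanced tree.

> **Algorithm 1** RDNS at node $v$ [12]
>
> 1. If $v$ is a leaf, return its point with weight 1.
> 2. Concatenate the weighted sequences returned by the children of $v$.
> 3. If more than $k$ points result, segment them optimally into $k$ segments, and replace each segment by its representative and its total weight.
> 4. Return the weighted sequence.

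For $E_2$ the representatives are weighted means, and these equal the means of the original points. By (2.2), the algorithm can therefore be described as follows. Start with all boundaries, and visit the internal nodes, children first. The *step* at $v$ keeps $K$ of the current boundaries inside $v$ (all of them if there are at most $K$), chosen to minimize $c_T$, and drops the others. We fix an execution, with ties broken arbitrarily. Its steps can be listed in any children-first order.

OBSERVATION 1. *In a balanced tree, if nodes $u\subset v$ have different right ends, then these ends are at least $|u|/2$ apart. The same holds for left ends.*

*Proof.* The largest node that contains $u$ and shares its right end has a right sibling within $v$. That sibling has length at least $|u|/2$. □

In Sections 3 and 4 the tree is balanced, the error is $E_2$, and $K\ge1$ unless stated otherwise.

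## 3 Charging the error to a reference solution

**3.1 References and weights.** A *phase* is a list of consecutive steps, at nodes $v_1,\dots,v_\tau$, producing segmentations $\Pi_0\supseteq\Pi_1\supseteq\dots\supseteq\Pi_\tau$ of the whole sequence. Any two segments that occur in a phase are nested or disjoint.

A *reference* for the phase is a sequence $f$ together with a set of at most $K$ boundaries of $\Pi_0$, called *marks*, that includes all jumps of $f$. We write $e=T-f$ and $N=\|e\|^2$. Then $c_f(\Pi_0)=0$ and $c_T(\Pi_0)\le N$.

LEMMA 3.1. *Let $g$ have at most $K$ jumps. Every phase has a reference with $N\lesssim c_T(\Pi_0)+\|T-g\|^2$. Moreover, every step satisfies $c_T(\Pi_t)\lesssim c_T(\Pi_{t-1})+\|T-g\|^2$.*

*Proof.* On each segment $S$ of $\Pi_0$, let $f$ take the value $g_i$, $i\in S$, that minimizes $\sum_{j\in S}|g_j-g_i|^2$. The average of this sum over $i$ is $2c_g(S)$. Hence
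$$\|g-f\|^2\le2c_g(\Pi_0)\le4c_T(\Pi_0)+4\|T-g\|^2.$$
The chosen values form a subsequence of $g$, so $f$ has at most $K$ jumps. For the second claim, apply this construction to $\Pi_{t-1}$, and note that step $t$ could keep all jumps of $f$. □

The next lemma gives one budget that is valid at all levels of the recursion.

LEMMA 3.2. *There are weights $w(x)\ge0$ on the boundaries, of total at most $3N$, with the following property. Let $A_1,\dots,A_r$ be consecutive intervals with union $U$, each of which occurs as a segment at some time in the phase. Then $c_e(U)-\sum_i c_e(A_i)$ is at most the total weight of the $r-1$ boundaries between them.*

*Proof.* Extend the family of all segments of the phase to a binary tree of intervals with root $(0,n]$ and singleton leaves. Give an interval with children $Z',Z''$ the value $W_e(Z',Z'')$. The values sum to $c_e((0,n])\le N$. Let $w(x)$ be the total value of the intervals that have $x$ as an end or as their splitting point.

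Assume $r\ge2$. Let $Z_0$ be the smallest tree interval containing $U$, and let $\mathcal Z$ consist of the tree intervals within $Z_0$ that properly contain some $A_i$. The splitting point of $Z_0$ is one of the $r-1$ boundaries, and every other member of $\mathcal Z$ has an end among them. So their total weight is at least the total value of $\mathcal Z$.

This value telescopes to $c_e(Z_0)-\sum_i c_e(A_i)-\sum_j c_e(B_j)$, where the intervals $B_j$ partition $Z_0\setminus U$. By (2.1), $c_e(Z_0)\ge c_e(U)+\sum_j c_e(B_j)$. □

Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the weights in decreasing order, followed by zeros.

**3.2 Required boundaries.** A segment is *mixed* if it has a mark inside. The set $R_t$ of *required* boundaries consists of the marks in $\Pi_t$ and the ends of the mixed segments of $\Pi_t$. Dropping boundaries that are not required leaves $c_f$ unchanged. A required boundary stays required until it is dropped. Put
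$$\delta_t=|R_{t-1}|-|R_t|,\qquad \delta_t^+=\max(\delta_t,0).$$

The *class* of a mixed segment is the set of marks that touch it. Mixed segments of the same class overlap, so they are nested. There are fewer than $4K$ classes. Indeed, the class of a segment is determined by its intersection with the at most $2K$ points adjacent to marks, and these intersections form a laminar family.

A reference is *tame* if it has a mark $o$ with the following property. Whenever a segment $Y$ of some $\Pi_t$ is touched by exactly one mark and this mark is inside $Y$, the mark is not $o$, and the neighbor of $Y$ in $\Pi_t$ on the side of $o$ is mixed.

LEMMA 3.3. *(i) Every reference satisfies $\sum_t\delta_t^+\le2K$.*

*(ii) A tame reference satisfies $\delta_t\ge0$ for all $t$. It satisfies $\delta_t\ge1$ whenever a mixed segment of $\Pi_{t-1}$ lies in a segment of $\Pi_t$ of a different class.*

*Proof.* Call a segment of $\Pi_t$ *active* if it has an element of $R_{t-1}$ inside. Call it *lonely* if, in addition, no other element of $R_{t-1}$ touches it. A lonely segment contains no mixed segment of $\Pi_{t-1}$. So exactly one mark touches it, and this mark is inside it and was dropped at step $t$. A mixed segment that is not active already occurs in $\Pi_{t-1}$, so both its ends are in $R_{t-1}$.

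Thus $R_t$ and $R_{t-1}$ differ only at boundaries that touch active segments. Consider a maximal run of $r$ consecutive active segments. It is touched by $r+1$ elements of $R_t$. The number of elements of $R_{t-1}$ that touch it is

- at least $r$ in all cases;
- at least $r+1$, unless all its segments are lonely;
- at least $r+2$, if three of them touch a single segment.

Each mark is dropped at most once, so the negative values of $\delta_t$ sum to at least $-K$. Since $\sum_t\delta_t\le|R_0|\le K$, part (i) follows.

Now let the reference be tame, and suppose that a run consists of lonely segments. Then $o$ does not touch the run. The neighbor of the run on the side of $o$ is mixed and not active, so their common end is in $R_{t-1}$. This contradicts loneliness, and hence $\delta_t\ge0$.

Finally, let a mixed segment $S$ of $\Pi_{t-1}$ lie in a segment $Y$ of $\Pi_t$ of a different class. Some mark touches $Y$ but not $S$. This mark is either in $R_{t-1}$ or inside another mixed segment of $\Pi_{t-1}$ within $Y$. In both cases three elements of $R_{t-1}$ touch $Y$, so $\delta_t\ge1$. □

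**3.3 Spills.** A *right spill* occurs at step $t$ if the right end of $v_t$ is in $R_t\setminus R_{t-1}$. That end is then not a mark, and the last segment $Y$ of $\Pi_t$ in $v_t$ is mixed. The class of the spill is the class of $Y$.

We give the first right spill of each class the *cost* $\gamma=\infty$. At a later right spill of that class, $Y$ contains a mixed segment $S$ of $\Pi_{t-1}$ of the same class. The part $G$ of $Y$ to the right of $S$ is nonempty, and $f$ is constant on it. The cost of this spill is $\gamma=W_f(S,G)$. Left spills are defined symmetrically.

For a class $\mathcal C$, let $\Lambda_{\mathcal C}$ be the difference between the values of $c_f$ on its largest and smallest segments.

LEMMA 3.4. *We have $\sum_{\mathcal C}\Lambda_{\mathcal C}\le c_f(\Pi_\tau)$. For each class $\mathcal C$ and each side, the spills other than the first satisfy $\sum\sqrt\gamma\le34\sqrt{\Lambda_{\mathcal C}}$.*

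*Proof.* Creating a segment from its parts increases $c_f$ by a nonnegative amount, and these amounts sum to $c_f(\Pi_\tau)$. Every segment of class $\mathcal C$ other than the smallest is created from the previous one and from parts on which $f$ is constant. The amounts for these segments sum to $\Lambda_{\mathcal C}$. This proves the first claim.

Consider right spills. Let $M$ be the smallest segment of the class, and write the largest as $L\cup M\cup H$, from left to right. Then $f$ is constant on $L$, and it has a constant value $\beta$ on $H$. Let $z_i$ be the distance from the right end of $M$ to the right end of the node of the $i$-th spill. These nodes contain $M$ and have distinct right ends, so $z_{i+1}\ge\frac32z_i$ by Observation 1.

For $i\ge2$ we have $|G|\le z_i\le|H|$ and $|S|\ge z_{i-1}$. By (2.1), omitting $L$ if it is empty,
$$\sqrt{\gamma_i}\le\sum_{A\in\{L,M\}}|\bar f_A-\beta|\,\frac{|S\cap A|}{|S|}\sqrt{\min(|S|,|G|)}
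\le\sum_{A\in\{L,M\}}|\bar f_A-\beta|\,\min\Big(\sqrt{z_i},\sqrt{|A|},\frac{|A|}{\sqrt{z_{i-1}}}\Big).$$

Fix $A$. Use the first bound in the minimum when $z_i\le|A|$, the third when $z_{i-1}>|A|$, and the second for the at most one remaining index. The last two cases occur only if $|A|<|H|$. Both geometric series have ratio at most $\sqrt{2/3}$, so the minima sum to at most $12\sqrt{\min(|A|,|H|)}$. Finally,
$$|\bar f_A-\beta|^2\min(|A|,|H|)\le2W_f(A,H)\le2\Lambda_{\mathcal C},$$
and $2\cdot12\sqrt2<34$. □

**3.4 The cost of a phase.** The *slack* $s_t$ is $K$ minus the number of elements of $R_{t-1}$ inside $v_t$. Suppose that $s_t\ge0$ for all $t$. The *rate* of a spill at step $t$ is $w_{(s_t+\delta_t^++1)}$. The *price* of a class on a given side is the largest rate of its spills on that side, or zero if there are none. Let $\mathcal P$ be the sum of all prices, and let
$$\mathcal D=\sum_t\sum_{j=1}^{\delta_t^+}w_{(s_t+j)}.$$

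LEMMA 3.5. *If $s_t\ge0$ for all $t$, then $c_T(\Pi_\tau)\lesssim N+\mathcal D+\mathcal P$.*

*Proof.* Consider a step $t$ that drops a boundary and has $a\le2$ spills. Let $r$ and $r'$ be the numbers of elements of $R_{t-1}$ and $R_t$ inside $v_t$. Then $r-r'=\delta_t+a$. Suppose that $a'$ of the spills have cost below their rate. For each of these, *release* the boundary between $S$ and $G$.

We compare the step with a competing choice of boundaries inside $v_t$. It keeps the $r-a'$ unreleased elements of $R_{t-1}$. It also keeps the $s_t+a'$ heaviest of the $K-r'$ elements of $\Pi_t\setminus R_t$, or all of them if there are fewer. This makes at most $K$ boundaries. Adding boundaries never increases $c_T$, so the algorithm does at least as well as the competitor.

The competitor drops at most $\delta_t^++a-a'$ elements of $\Pi_t\setminus R_t$, and the $j$-th heaviest of them weighs at most $w_{(s_t+j)}$. Every other boundary it drops is in $\Pi_{t-1}\setminus\Pi_t$ or in $R_t\setminus R_{t-1}$. By Lemma 3.2, it increases $c_e$ by at most the total weight it drops.

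The competitor increases $c_f$ only at released boundaries. There it merges $S$ with an adjacent part of $G$, at cost at most $\gamma$. Two releases do not interact, since the first and last segments of $\Pi_t$ in $v_t$ are distinct. As $T=f+e$, we obtain
$$c_T(\Pi_t)-c_T(\Pi_{t-1})\le2\Big[w(\Pi_{t-1}\setminus\Pi_t)+w(R_t\setminus R_{t-1})+\sum_{j=1}^{\delta_t^+}w_{(s_t+j)}+\sum_{\text{spills}}\min(\text{rate},\gamma)\Big].$$

Sum over $t$. The first two terms in the bracket contribute at most $3N$ each, and the third at most $\mathcal D$. The first spills of all classes contribute at most $\mathcal P$. For the other spills, use $\min(\text{rate},\gamma)\le\sqrt{\text{price}\cdot\gamma}$. By Lemma 3.4 and the Cauchy–Schwarz inequality, they contribute at most $34\sqrt{2\mathcal P\,c_f(\Pi_\tau)}$.

Write $X=c_T(\Pi_\tau)$. Since $c_f(\Pi_\tau)\le2X+2N$,
$$X\le13N+2\mathcal D+2\mathcal P+136\sqrt{\mathcal P(X+N)}.$$
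The last term is at most $(X+N)/2+O(\mathcal P)$, and the claim follows. □

## 4 Analysis of the RDNS algorithm

**4.1 Nodes with few marks.**

LEMMA 4.1. *Let $K\ge2$. If every node of a phase has at most $\max(1,K/4)$ marks inside, then $c_T(\Pi_\tau)\lesssim N$.*

*Proof.* Each mark inside $v_t$ accounts for at most two required boundaries inside $v_t$, and there are no others. Hence $s_t\ge0$ and $s_t+1\ge K/2$, which gives $w_{(s_t+1)}\le6N/K$. Lemma 3.3(i) yields $\mathcal D\le12N$. There are fewer than $8K$ prices, so $\mathcal P\le48N$. Apply Lemma 3.5. □

**4.2 Chains.** A phase is a *chain* if $v_1\subset v_2\subset\dots\subset v_\tau$. We first treat tame references.

LEMMA 4.2. *A chain with a tame reference satisfies $c_T(\Pi_\tau)\lesssim N$.*

*Proof.* By Lemma 3.3(ii), $F_t=K-|R_t|$ is nonnegative and nondecreasing. We have $s_t\ge F_{t-1}$ and $\delta_t=F_t-F_{t-1}$. Therefore $\mathcal D\le\sum_j w_{(j)}\le3N$.

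Consider a right spill of class $\mathcal C$ at step $t$. Let $u(\mathcal C)$ be the number of marks to the right of all marks of $\mathcal C$. These are exactly the marks beyond the right end of $v_t$. No step of the chain has dropped them yet, so they belong to $R_{t-1}$. Consequently $s_t+\delta_t\ge F_t+u(\mathcal C)$.

List the classes that have right spills as $\mathcal C_1,\mathcal C_2,\dots$, in the order of the times $t_1<t_2<\cdots$ of their first right spills. The right price of $\mathcal C_j$ is at most $w_{(1+F_{t_j}+u(\mathcal C_j))}$, and $u(\mathcal C_j)$ is nonincreasing in $j$.

If $u(\mathcal C_j)=u(\mathcal C_{j-1})$, the segments of these two spills have the same last mark inside. They are then nested and of different classes, so $F_{t_j}>F_{t_{j-1}}$ by Lemma 3.3(ii). Hence every index $j$ is the first with its value of $u$ or the first with its value of $F$. The right prices therefore sum to at most $2\sum_jw_{(j)}\le6N$. The same holds on the left, and Lemma 3.5 applies. □

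We now turn an arbitrary reference for a chain into a tame one. Assume that some mark is inside $v_\tau$. Choose a mark $b_0$ inside the earliest node that has a mark inside, and number all marks as $\dots<b_{-1}<b_0<b_1<\cdots$. Let $\Delta_i$ be the norm of the jump of $f$ at $b_i$, or zero if there is none.

A segment *isolates* $b_i$ if $b_i$ is inside it and no other mark touches it. The *arms* of $b_i$ at time $t$ extend from $b_i$ to the nearest boundaries of $\Pi_t$ on either side, which we call their *tips*. Both arms have length zero while $b_i\in\Pi_t$. If the arms have lengths $p$ and $q$, put
$$m_i(t)=\Delta_i^2\min(p,q).$$
When a segment $Y$ of $\Pi_t$ isolates $b_i$, we have $c_f(Y)=\Delta_i^2h(p,q)\ge m_i(t)/2$.

Step $t$ is a *growth step* for $b_i$ if a segment $Y$ of $\Pi_t$ isolates $b_i$ and $m_i(t)>m_i(t-1)$. The arm that was shorter at time $t-1$ (the left one in case of a tie) has then grown, so its old tip $x$ is inside $Y$. The step is *ordinary* if the new tip of this arm is inside $v_t$ and the segment of $\Pi_t$ beyond that tip is not mixed. Otherwise it is *critical*.

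At a growth step, let $y$ be an end of $Y$ that is inside $v_t$, and let $X$ be the neighbor of $Y$ at $y$. Cut $Y$ at $x$ into $Y'$, adjacent to $X$, and $Y''$. The algorithm could have kept $x$ in place of $y$, so $W_T(Y',Y'')\le W_T(X,Y')$. Let $\eta$ be $w(y)$ plus the weight dropped inside $Y$ at this step. By Lemma 3.2, both $W_e(Y',Y'')$ and $W_e(X,Y')$ are at most $\eta$. The triangle inequality now gives
$$W_f(Y',Y'')\le3W_f(X,Y')+6\eta. \tag{4.1}$$

LEMMA 4.3. *(i) Suppose that $Y$ isolates $b_i$ at time $t$. The ordinary steps up to time $t$ increase $m_i$ in total by at most 48 times the weight of the boundaries touching $Y$.*

*(ii) At most five critical steps for $b_i$ occur at nodes that have another mark inside.*

*Proof.* (i) Consider an ordinary step at which, say, the left arm was the shorter one. Let the arm lengths change from $(p,q)$ to $(p',q')$, and put $p''=\min(p',q')$. Take $y$ to be the new left tip. Then $f$ is constant on $X\cup Y'$, while
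$$W_f(Y',Y'')=\Delta_i^2\big(h(p',q')-h(p,q')\big)\ge\Delta_i^2\,\frac{q'^2(p''-p)}{(p''+q')(p+q')}\ge\frac{\Delta_i^2(p''-p)}4.$$
By (4.1), $m_i$ increases by at most $24\eta$. A boundary contributes to $\eta$ at most twice: once as a new tip, and once when it is dropped.

(ii) Once the segment beyond a tip is mixed, that arm cannot grow while $b_i$ remains isolated. This accounts for at most two critical steps. At each of the others, the new tip is an end of the node.

Let $v$ be the node of the first such step, and suppose by symmetry that another mark inside $v$ lies to the left of $b_i$. While $b_i$ is isolated, its left tip stays inside $v$, and its left arm is shorter than $|v|$. So all these steps move the right tip, to distinct right ends of nodes containing $v$. After three of them, Observation 1 shows that the right arm has length at least $|v|$. It is then never again the shorter arm. □

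Let $M(t)$ be the largest value of $m_0(t')$ over the times $t'\le t$ at which $b_0$ is isolated, or zero if there are no such times.

LEMMA 4.4. *For every time $t$ of the chain, $c_T(\Pi_t)\lesssim N+M(t)$.*

*Proof.* We truncate the chain, keeping the same $b_0$, and assume $t=\tau$. We construct new marks $x_i$, working outward from $b_0$.

*Construction.* Let $Y_0$ be the last segment that isolates $b_0$, and let $x_0$ be an end of $Y_0$ nearest to $b_0$.

For $i=1,2,\dots$, call a time *good* for $b_i$ if a segment isolates $b_i$ at that time and the left neighbor of this segment begins at or after $x_{i-1}$. If a time is good, so is every earlier time at which $b_i$ has already been dropped. Let $Y_i$ be the isolating segment at the last good time, and let $p_i,q_i$ be the left and right arm lengths in $Y_i$. Let $x_i$ be the left end of $Y_i$ if $p_i\le\varepsilon q_i$, and the right end otherwise. Here $\varepsilon<1$ is an absolute constant chosen below. For $i<0$ use the mirror image of this rule.

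Put $\mu_i=\Delta_i^2\min(p_i,q_i)$. Whenever $Y_i$ does not exist, put $x_i=b_i$ and $\mu_i=0$. Thus $\mu_0=M(\tau)$.

The segments $Y_i$ are pairwise disjoint. The $x_i$ belong to $\Pi_0$ and are strictly increasing: for $i>0$ we have $x_{i-1}<b_i$, and if $Y_i$ exists then $x_{i-1}$ is smaller than its left end. Moving each jump of $f$ from $b_i$ to $x_i$ gives a reference $\tilde f$ with marks $x_i$, and
$$\|f-\tilde f\|^2=\sum_i\Delta_i^2|x_i-b_i|\le\varepsilon^{-1}\sum_i\mu_i. \tag{4.2}$$

*The new reference is tame, with $o=x_0$.* Let a segment $Y$ of some $\Pi_t$ be touched by exactly one new mark $x_i$, and let $x_i$ be inside $Y$. Then $Y$ properly contains $Y_i$ if $Y_i$ exists, and in either case $b_i$ is inside $Y$.

Suppose that another $b_j$ touches $Y$. Then either $x_j=b_j$, or $Y_j$ overlaps $Y$ without containing it, so that $Y_j\subseteq Y$. In both cases $x_j$ touches $Y$, a contradiction. So $Y$ isolates $b_i$.

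For $i=0$ this contradicts the choice of $Y_0$. For $i>0$ it shows that $t$ is not good, so the left neighbor of $Y$ begins before $x_{i-1}$. Since $x_{i-1}$ does not touch $Y$, it is inside this neighbor, as required. The case $i<0$ is symmetric.

*The new reference is close to $f$.* Fix $i>0$ such that $Y_i$ exists, and let $\omega_i$ be the weight of the boundaries touching $Y_i$. Here the weights, and the notions of ordinary and critical steps, are those of the original reference. Every node with $b_i$ inside also has $b_0$ inside. So $b_i$ has at most five critical steps, and at each of them the left end of the isolating segment $Y$ is inside the node.

Consider a critical step at a good time $t$, and apply (4.1) with $y$ equal to this left end. Let $\alpha$ be the value of $f$ just left of $b_i$, and let $m=m_i(t-1)$. Since $x$ is the old tip of the shorter arm,
$$c_f(Y')+c_f(Y'')\le m,\qquad |Y'||\bar f_{Y'}-\alpha|^2\le m.$$
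Put $D=|X||\bar f_X-\alpha|^2$. By (2.1) and (4.1),
$$m_i(t)\le2c_f(Y)\le8m+6D+12\omega_i. \tag{4.3}$$

If $b_{i-1}$ is not inside $X$, then $D=0$. Otherwise, since $t$ is good, $x_{i-1}$ is the left end of $Y_{i-1}$, and $X$ has at most $p_{i-1}$ points to the left of $b_{i-1}$. It has at least $q_{i-1}$ points to the right of $b_{i-1}$, because $Y$ is disjoint from $Y_{i-1}$. Thus $D\le\Delta_{i-1}^2p_{i-1}^2/q_{i-1}$. In all cases $D\le D_i$, where $D_1=\mu_0$ and $D_i=\varepsilon\mu_{i-1}$ for $i\ge2$.

Lemma 4.3 and (4.3) now give $\mu_i\le C_1(\omega_i+D_i)$ with $C_1=108\cdot8^5$. This constant does not depend on $\varepsilon$, so we may set $\varepsilon=1/(2C_1)$. Since $\sum_i\omega_i\le6N$, summing over $i>0$ gives
$$\sum_{i>0}\mu_i\le2C_1(6N+\mu_0).$$
The same holds for $i<0$. By (4.2), $\|T-\tilde f\|^2\lesssim N+M(\tau)$. Apply Lemma 4.2 to $\tilde f$. □

LEMMA 4.5. *Let $K\ge2$. A chain with any reference satisfies $c_T(\Pi_\tau)\lesssim N$.*

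*Proof.* Let $t_0$ be the last step whose node has at most one mark inside, or $0$ if there is none. Lemma 4.1 gives $c_T(\Pi_{t_0})\lesssim N$, so we may assume $t_0<\tau$. At all times,
$$M(t)\le2c_f(\Pi_t)\le4c_T(\Pi_t)+4N.$$
In particular $M(t_0)\lesssim N$.

The value of $M$ changes only at growth steps for $b_0$. By Lemma 4.3, the ordinary ones add at most $144N$ in total, and at most five critical ones occur after $t_0$. At a critical step $t$, Lemmas 3.1 and 4.4 give
$$M(t)\lesssim c_T(\Pi_t)+N\lesssim c_T(\Pi_{t-1})+N\lesssim M(t-1)+N.$$
Hence $M(\tau)\lesssim N$, and Lemma 4.4 completes the proof. □

**4.3 Two segments.** A single boundary cannot fence off a segment, so $K=1$ needs a separate argument.

LEMMA 4.6. *For $k=2$, the output $\Pi$ of RDNS satisfies $c_T(\Pi)\lesssim\mathrm{OPT}_2^2$.*

*Proof.* Let $f$ be an optimal fit and let $N>\|T-f\|^2$ be arbitrary. It suffices to prove $c_f(\Pi)\lesssim N$. We may assume that $f$ has a jump $b$ and, after scaling, that its norm is 1.

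Let $v_1\subset\dots\subset v_\tau$ be the nodes with $b$ inside. Let $P_t,Q_t$ be the distances from $b$ to the left and right ends of $v_t$, and let $x_t$ be the boundary kept at $v_t$. For $x$ inside $v_t$, let $\psi_t(x)$ be the value of $c_f$ on $v_t$ cut at $x$. Define
$$\sigma_t(b-p)=\frac1p-\frac1{P_t},\qquad\sigma_t(b+q)=\frac1q-\frac1{Q_t},\qquad\sigma_t(b)=\infty.$$
Then $1/\psi_t(x)=\sigma_t(x)+1/P_t+1/Q_t$. The score $\sigma_t(x)$ is nondecreasing in $t$, and $\psi_t(x)\le|x-b|\le1/\sigma_t(x)$. For every boundary $x$ available at $v_t$, optimality of the step gives
$$\sqrt{\psi_t(x_t)}\le\sqrt{\psi_t(x)}+2\sqrt N.$$

Put $\rho=(21\cdot72)^2N$. If $\min(P_\tau,Q_\tau)\le\rho$, then $c_f(\Pi)\le\rho$ and we are done. Otherwise let $t_0$ be the first index with $P_{t_0},Q_{t_0}>\rho$. For $t\ge t_0$, $0\le\theta\le1/3$ and available $x$, we claim that
$$\sigma_t(x)\ge\theta/\rho\quad\Longrightarrow\quad\sigma_t(x_t)\ge(\theta-\tfrac1{72})/\rho. \tag{4.4}$$
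Indeed, let $a=\theta/\rho+1/P_t+1/Q_t\le3/\rho$. Then $\psi_t(x)\le1/a$, and so
$$1/\psi_t(x_t)\ge a\,(1+2\sqrt{Na})^{-2}\ge a-4\sqrt N\,a^{3/2}\ge a-1/(72\rho).$$

At $v_{t_0}$ some available boundary has score at least $1/(3\rho)$. If $t_0=1$, take $b$. Otherwise take an end of $v_{t_0-1}$ at distance $p\le\rho$ from $b$. The corresponding end of $v_{t_0}$ is at distance at least $3p/2$, by Observation 1.

Call $t>t_0$ a *change* if $x_t\ne x_{t-1}$. Since $x_{t-1}$ is available at $v_t$, (4.4) shows that after $j\le11$ changes the score of the kept boundary is at least $(\frac13-\frac{j+1}{72})/\rho\ge1/(6\rho)$. So at each of the first eleven changes, $|x_t-b|\le6\rho$.

At a change, $x_t$ is not inside $v_{t-1}$. Therefore one of $P_{t-1},Q_{t-1}$ lies in $(\rho,6\rho]$ and grows by a factor of at least $3/2$. This can happen only five times on each side, so there are at most ten changes. Hence $c_f(\Pi)=\psi_\tau(x_\tau)\le6\rho$. □

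**4.4 The approximation ratio.**

THEOREM 4.1. *There is an absolute constant $C$ such that, for all $n$, $k$, $d$, every sequence $T$ and every balanced recursion tree, the $E_2$-error of RDNS is at most $C\cdot\mathrm{OPT}_2$.*

*Proof.* For $k=1$ the algorithm returns the mean of $T$, and $k=2$ is Lemma 4.6. Let $K\ge2$, and let $g$ be an optimal fit. Call a node *heavy* if it has more than $\max(1,K/4)$ jumps of $g$ inside. Ancestors of heavy nodes are heavy. We may therefore perform the steps at all other nodes first. By Lemma 4.1 with reference $g$, this phase ends with $c_T\lesssim\mathrm{OPT}_2^2$.

The minimal heavy nodes are disjoint, so there are at most three of them. Call them $u_1,\dots,u_j$. For $i=1,\dots,j$ in turn, perform the steps at the nodes that contain $u_i$ and contain no $u_{i'}$ with $i'>i$. This is a children-first order, and it splits the rest of the execution into at most three chains.

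If a chain starts with $c_T\lesssim\mathrm{OPT}_2^2$, then Lemma 3.1 gives it a reference with $N\lesssim\mathrm{OPT}_2^2$. By Lemma 4.5 it also ends with $c_T\lesssim\mathrm{OPT}_2^2$. At most three applications prove the theorem. □

COROLLARY 4.1. *For fixed $d$, RDNS with $\chi=2$ and base cases of length at most $2k$ is an $O(1)$-approximation for $E_2$. It runs in one pass, in time $O(nk^2)$, and stores $O(k\log n)$ weighted points.*

*Proof.* There are $O(n/k)$ calls to the dynamic program, each on at most $2k$ points. In one pass, only a constant number of summaries per level are held at any time. □

## 5 Lower bounds

**5.1 The $E_1$-error.** For $E_1$, the representatives in Algorithm 1 are weighted medians. Consider the top $H$ levels of internal nodes of the tree, numbered upward so that the root is at level $H$.

THEOREM 5.1. *Let $k\ge1$ and $\lambda_1,\dots,\lambda_{H+1}\in(0,\frac12]$. Suppose that each node at level $i$ has $\chi_i\ge20k/(\lambda_i\lambda_{i+1})$ children of equal length. Then, on some sequence of zeros and ones, the $E_1$-ratio of RDNS is at least*
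$$\Big(1-\frac{\lambda_{H+1}}4\Big)\prod_{i=1}^H\frac2{1+\lambda_i}-1.$$

*Proof.* Put $\theta_i=(1+\lambda_i)/2$. A *biased* node at level 0 consists of ones. In a biased node at level $i$, child $j$ is biased if $\lfloor j\theta_i\rfloor>\lfloor(j-1)\theta_i\rfloor$, and consists of zeros otherwise. Let the root be biased.

We show by induction that the output of a biased node at level $i$ equals 1 on all but a fraction $\lambda_{i+1}/4$ of its length. This is clear for $i=0$. At level $i$, measure length in units of one child. An interval of length $z$ overlaps the biased children in length at least $\theta_iz-1$, and it meets at most $z+2$ children.

Let $Z$ be the total length of the at most $k$ output segments whose representative is not 1. At most half of the input weight of such a segment has value 1. By the induction hypothesis,
$$Z/2\ge\theta_iZ-k-\frac{\lambda_i}4(Z+2k).$$
Thus $Z\le5k/\lambda_i\le\chi_i\lambda_{i+1}/4$, as claimed.

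The fraction of ones in $T$ is at most $\pi=\prod_i\theta_i$. So $\mathrm{OPT}_1\le\pi n$, while the output has error at least $(1-\lambda_{H+1}/4-\pi)n$. □

COROLLARY 5.1. *Fix $k\ge1$. The worst-case $E_1$-ratio of RDNS is*

*(a) exactly $2^{\ell+1}-1$ for recursion depth $\ell$, as a supremum over lengths and fan-outs;*

*(b) $\Theta(\log n)$ for $\chi=\sqrt n$, along the lengths $n=2^{2^j}$;*

*(c) $n^{\Omega(1)}$ for any constant $\chi\ge80k$, along the powers of $\chi$.*

*Proof.* The upper bounds in (a) and (b) are Theorems 4.1 and 4.3 of [12]. For (a), count the base case as a level, so that $H=\ell+1$, and let all $\lambda_i$ tend to zero. For (b), take $\lambda_i=2^{-i}$, and let level 1 be the lowest level above the base cases with fan-out at least $160k$. Then $\chi_{i+1}=\chi_i^2$, $H=\log_2\log_2n-O(1)$, and $\prod_i(1+\lambda_i)<3$. For (c), take all $\lambda_i=1/2$. □

**5.2 Unbalanced trees.** The balance condition cannot be removed from Theorem 4.1.

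EXAMPLE 1. Let $k=2$, and let each node $(0,t]$ have children $(0,t-1]$ and $\{t\}$. Let $T$ consist of the value 3, followed by $m$ zeros and then $m$ ones. For $t\ge3$, the step at $(0,t]$ must drop either boundary $1$ or boundary $t-1$. By (2.1), the first choice costs at least 2 and the second less than 1. So boundary 1 always survives, and the final squared error is $m/2$, whereas $\mathrm{OPT}_2^2\le9$. The $E_2$-ratio is at least $\sqrt{m/18}$, which is of the order of the square root of the depth.

## 6 Applications to other segmentation problems

The stored summaries can answer queries after the data have been discarded. The next statement covers range queries, as well as every prefix of a stream of unknown length that is summarized on dyadic intervals.

COROLLARY 6.1. *Let an interval $I$ be a disjoint union of any number of nodes of a balanced tree. An optimal $k$-segmentation of their concatenated summaries is an $O(1)$-approximation for $E_2$ on $I$.*

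*Proof.* An optimal fit on $I$ restricts to a fit with at most $k$ pieces on each node. By Theorem 4.1, the total squared error of the summaries is therefore at most $C^2$ times the optimal squared error on $I$. Now apply the second claim of Lemma 3.1, whose proof does not use balance. □

The theorem also extends to constrained problems, such as $(k,h)$-segmentation [5], in which the $k$ segments may use only $h$ distinct values.

COROLLARY 6.2. *Let $\mathcal F$ be any family of sequences with at most $k$ constant pieces, and let $A$ be the fit returned by RDNS on a balanced tree. An $\alpha$-approximate best $E_2$-fit to $A$ from $\mathcal F$ is a $(C+\alpha(C+1))$-approximate best fit to $T$.*

*Proof.* Let $g$ be this fit, and let $g^*\in\mathcal F$ be arbitrary. By Theorem 4.1, $\|T-A\|\le C\|T-g^*\|$. Hence
$$\|T-g\|\le\|T-A\|+\alpha\|A-g^*\|\le(C+\alpha(C+1))\|T-g^*\|.$$
□

## 7 Conclusions

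We determined how the accuracy of recursive divide-and-segment depends on its depth. For the least-squares error the ratio stays bounded on every balanced tree, and for the absolute error it grows exponentially. The constant in our proof is very large, so the theorem does not account for the ratios close to 1 observed in [12]. The best value of $C$ remains open, as does the $E_1$-ratio when the fan-out is small compared with $k$.
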